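# Understanding Validation Overfitting in Hyperparameter Optimization: A Tale of Exponential Gains from Multiple Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based hyperparameter optimization (HPO) can tune one penalty per model parameter, so hyperparameters may far outnumber samples. Averaging over $U$ training–validation splits reduces the resulting overfitting in experiments, and this is usually attributed to variance reduction. We prove that the protection can be exponential in $U$. Consider linear models with $d$ Gaussian features of arbitrary covariance, $n$ samples, and $k=o(n)$ training points per split. A hyperparameter can make the validation loss misleading on at most about $2\log(d/n)/\log(n/k)$ splits at once. This holds simultaneously over an infinite-dimensional family of convex losses and separable penalties, and per-parameter weight decay attains the bound. Thus the dimension needed to defeat $U$ splits is $n(n/k)^{U/2+o(1)}$. We deduce an oracle inequality with remainder $O(\sqrt{k\log d/n}+\log d/U)$, independent of the number of outer steps. Conversely, when $k\log(d/n)\gg n$, all splits can be defeated together and no method matches the oracle.

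## 1 Introduction

Automatic differentiation has made it practical to tune a separate regularization strength for every model parameter [1, 2]. With this much freedom, the hyperparameters can fit the validation labels themselves. Bengio [3] already asked how much overfitting occurs when many hyperparameters are optimized.

Formally, HPO seeks a minimizer of the expected risk $f$ through a bilevel surrogate $\hat f$:

$$f(\lambda)=\mathbb E\,\mathcal R\big(\theta(\lambda;\mathcal D^{tr})\big),\qquad \hat f(\lambda)=\frac1U\sum_{u=1}^U\hat{\mathcal R}_u\big(\theta_u(\lambda)\big).\tag{1}$$

Here $\theta_u(\lambda)$ solves the training problem of split $u$, and $\hat{\mathcal R}_u$ is the validation loss of that split. Descent on $\hat f$ is the ensemble hypergradient (EHG) method of Zhou, Shu, Liu and Meng [4]. They report substantial gains from multiple splits when tuning per-parameter penalties.

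Existing theory does not explain how multiple splits limit overfitting. The generalization bound in [4] is independent of $U$ and grows exponentially with the number of outer steps. Its accompanying $1/U$ variance bound treats the splits as independent, although they reuse one sample. The oracle inequalities of Feng and Simon [5] cover full minimization of $\hat f$, but their remainder is linear in the number of hyperparameters.

We ask how many splits a single hyperparameter can fool at the same time. With $d$ features, $n$ samples and training sets of size $k\ll n$, the answer is governed by

$$\xi=\frac{2\log(d/n)}{\log(n/k)}.$$

For example, take isotropic features and random $\pm1$ labels, so that every predictor has risk at least $1$. We prove that, for non-integer $\xi$,

$$\inf_\lambda\hat f(\lambda)\ \longrightarrow\ \Big(1-\frac{\lfloor\xi\rfloor}{U}\Big)_+ .\tag{2}$$

**Each additional split therefore multiplies the number of hyperparameters needed for complete overfitting by $\sqrt{n/k}$.** One validation set already contains nearly the whole sample in this regime. The gain comes from requiring the same hyperparameter to work on different training sets.

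*Table 1. Comparison of generalization guarantees.*

| Work | Inner problem | Allows more hyperparameters than samples | Uniform in outer steps | Gain from $U$ |
|---|---|---|---|---|
| Stability bounds [6, 7] | Smooth | Yes | No | Single split only |
| Feng and Simon [5] | Lipschitz in $\lambda$ | No | Yes | None in the bound |
| Zhou et al. [4] | Smooth, strongly convex | Yes | No | Variance term only |
| This paper | Linear model, separable convex penalty | Yes | Yes | Exponential, with sharp exponent |

Our contributions are as follows.

(1) We give a non-asymptotic bound on the number of simultaneously fooled splits (Theorem 4). It permits arbitrary feature covariance and arbitrary bounded labels. The shape of every coordinate penalty and every sample loss may be tuned.

(2) We show that per-parameter weight decay attains this bound, which yields the exact law (2) (Theorem 6).

(3) We prove an oracle inequality for (1) that depends only logarithmically on $d$ (Theorem 7).

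(4) We prove that small training sets are necessary when $d\gg n$, and that the rate $\sqrt{k/n}$ is optimal up to logarithmic factors (Theorem 8).

Section 2 fixes the setting. Section 3 develops the upper bound, and Section 4 shows that ridge regression attains it. Section 5 treats excess error, and Section 6 discusses related work. Proofs are in the appendices.

## 2 Preliminary

### 2.1 Hyperparameter Optimization with Separable Penalties

**Assumption 1.** The samples $(x_i,y_i)$, $i\le n$, are i.i.d., with $x\sim N(0,\Sigma)$ in $\mathbb R^d$ and $|y|\le1$. The covariance $\Sigma$ and the conditional law of $y$ are arbitrary.

We take $d\ge n$, padding with zero features if necessary. Let $X$ be the $n\times d$ data matrix, with columns $X_j$. The training sets $T_1,\dots,T_U$ are independent uniform $k$-subsets of $[n]$, drawn independently of the data. Put

$$\mathcal R(\theta)=\mathbb E(x^\top\theta-y)^2,\qquad \hat{\mathcal R}_u(\theta)=\frac1{n-k}\sum_{i\notin T_u}(x_i^\top\theta-y_i)^2 .$$

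**Assumption 2.** A hyperparameter is a collection $\lambda=(\ell_1,\dots,\ell_n;\omega_1,\dots,\omega_d)$ such that:

- each $\ell_i:\mathbb R\to\mathbb R$ is convex and has a minimizer in $[-1,1]$;
- each $\omega_j:\mathbb R\to[0,\infty]$ is convex, even and lower semicontinuous, and vanishes exactly at $0$.

The inner solution is any minimizer

$$\theta_u(\lambda)\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \sum_{i\in T_u}\ell_i(x_i^\top\theta)+\sum_{j=1}^d\omega_j(\theta_j).\tag{3}$$

One exists by coercivity. This family includes squared, absolute, Huber and hinge losses with arbitrary nonnegative sample weights, as in data hyper-cleaning. It also includes weighted Lasso and elastic-net penalties.

*Per-parameter weight decay* means $\ell_i(t)=(t-y_i)^2$ and $\omega_j(t)=\lambda_jt^2$, where $\lambda_j\in(0,\infty]$. The value $\infty$ removes a feature.

### 2.2 Validation Overfitting

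**Definition 1.** A hyperparameter *$\varepsilon$-fools* split $u$ if some minimizer in (3) satisfies

$$|\hat{\mathcal R}_u(\theta_u)-\mathcal R(\theta_u)|>\varepsilon\big(1+\mathcal R(\theta_u)\big).$$

Let $N_\varepsilon$ be the largest number of splits that one hyperparameter $\varepsilon$-fools. The hyperparameter may depend on all data and all splits.

Random training sets overlap. The following condition controls the overlaps.

**Definition 2.** Let $T_{u,\nu}$ consist of the points of $T_u$ that lie in exactly $\nu$ training sets. Split $u$ is *$\rho$-spread* if $|T_{u,\nu}|\le k\rho^{-2(\nu-1)}$ for all $\nu\ge1$.

We have $\mathbb E|T_{u,\nu}|\le k(Uk/n)^{\nu-1}/(\nu-1)!$. Markov's inequality, summed over $\nu\ge2$, gives

$$\mathbb P(u\text{ is not }\rho\text{-spread})\le\min\{1,e^{Uk\rho^2/n}-1\}\le 2Uk\rho^2/n.\tag{4}$$

For $J\subset[d]$, let $\sigma_j(J)$ be the $L^2$ distance from feature $j$ to the span of the features in $J$. The letters $c,C$ denote positive absolute constants.

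## 3 Rethinking Multiple Splits from a Capacity Perspective

### 3.1 A Close Look at the Inner Problem

Optimality in (3) bounds a weighted $\ell_1$ norm of each inner solution. Because the splits share their penalties, one solution must satisfy the bounds of all the others as well.

**Lemma 1.** Fix $\lambda$ and a nonempty set $I$ of splits whose inner solutions are nonzero. There are $w\in I$ and vectors $\alpha_u\in\mathbb R^n$, supported on $T_u$ with $\|\alpha_u\|_1=1$, such that

$$\sum_{j=1}^d|\theta_{w,j}|\,|\langle\alpha_u,X_j\rangle|\le2\qquad\text{for every }u\in I.$$

**Remark.** This suggests the exponent in (2). For isotropic features, fitting $n$ random labels takes an $\ell_1$ norm of about $\sqrt n$. Lemma 1 allows this only on features with $|\langle\alpha_u,X_j\rangle|\lesssim n^{-1/2}$. Since $\|\alpha_u\|_2\ge k^{-1/2}$, each split retains roughly a fraction $\sqrt{k/n}$ of the features, and about $n$ features must remain. A proof must also handle correlated features, overlapping splits, and the dependence of $\alpha_u$ on the data.

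### 3.2 Theoretical Bound on the Number of Fooled Splits

Fix $\eta\in(0,1/20]$, and set $A=12\eta^{-5/2}$ and $\rho_0=(4/\eta)(4eA)^{1/(1-\eta)}$. Throughout this subsection, $\rho>\rho_0$ and the positive integers $s,b$ satisfy

$$\max\{\rho^2k,\log U\}\le s\le n,\qquad s\log\frac{ed}s\le n,\qquad (1-6\eta)\,b\log\frac\rho{\rho_0}\ge\log\frac{e^2d}s.\tag{5}$$

Probabilities in this subsection are conditional on the splits.

The next lemma says that features nearly annihilated by $b$ training sets lie close to the span of a few features.

**Lemma 2.** With probability at least $1-e^{-s}$, the following holds. For every set $I$ of $b$ distinct $\rho$-spread splits, and all $\alpha_u$ supported on $T_u$ with $\|\alpha_u\|_1=1$, there is $J\subset[d]$ with $|J|<s$ such that

$$\sigma_j(J)\le\frac{\rho\sqrt k}{b}\sum_{u\in I}|\langle\alpha_u,X_j\rangle|\qquad\text{for all }j\in[d].$$

Predictors built from such features have accurate validation losses.

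**Lemma 3.** Let $\varepsilon_s=C\sqrt{s\log(ed/s)/n}$. With probability at least $1-e^{-s}$,

$$|\hat{\mathcal R}_u(\theta)-\mathcal R(\theta)|\le\varepsilon_s\big(1+\mathcal R(\theta)\big)$$

for every $u$ and every $\theta$ that satisfies $\sum_j|\theta_j|\sigma_j(J)\le2\sqrt s$ for some $J$ with $|J|<s$.

Combining the three lemmas gives the main upper bound.

**Theorem 4.** Under Assumptions 1–2 and (5), with probability at least $1-2e^{-s}$, no hyperparameter $\varepsilon_s$-fools $b$ of the $\rho$-spread splits.

**Remark.** The bound involves no smoothness constant, strong-convexity constant or condition number. Since it is uniform in $\lambda$, it covers every iterate of every outer optimizer.

## 4 An Instance Attaining the Bound

### 4.1 Ridge Regression

We now construct weight decays that fool a prescribed number of splits. All limits are as $n\to\infty$, and the other parameters may depend on $n$.

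**Proposition 5.** Let $\Sigma=I$, and let $y\in\{\pm1\}$ be independent of features $2,\dots,d$. Suppose that $U^2k/n\to0$, $0\le r\le U$, and

$$d\ge\kappa^{r+1}\,n\,(n/k)^{r/2}\qquad\text{for some }\kappa\to\infty.$$

There are data-dependent per-parameter weight decays such that, in probability and uniformly in $u$,

$$\|\theta_u\|_2\to0,\qquad \mathcal R(\theta_u)\to1,\qquad \hat{\mathcal R}_u(\theta_u)-\mathbf 1\{u>r\}\to0.$$

### 4.2 The Exact Law of Validation Overfitting

**Theorem 6.** Fix $U\ge1$ and $\varepsilon\in(0,1/2)$. Suppose that $k/n\to0$ and

$$\frac{2\log(d/n)}{\log(n/k)}\to\xi\in(0,\infty)\setminus\mathbb N.$$

Put $r=\min\{U,\lfloor\xi\rfloor\}$.

1. For every sequence of distributions satisfying Assumption 1, $\mathbb P(N_\varepsilon\le r)\to1$.
2. For the distributions in Proposition 5, $\mathbb P(N_\varepsilon=r)\to1$, and per-parameter weight decay attains this number.
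3. If $\Sigma=I$ and $y$ is an independent uniform sign, then $\inf_\lambda\hat f(\lambda)\to1-r/U$ in probability. The limit is the same for per-parameter weight decay as for the whole family in Assumption 2.

**Remark.** Take $k=\lceil\sqrt n\rceil$ and $d=\lceil n^{2.1}\rceil$, so that $\xi=4.4$. On pure noise, the optimized validation loss tends to $0$ for $U\le4$, to $1/5$ for $U=5$, and to $3/5$ for $U=10$.

Fooling can also cause poor selection. Let $y$ be the sign of the first feature, with $k\to\infty$ and $U<\xi$. Proposition 5 gives an $o(1)$-minimizer of $\hat f$ whose models have risk tending to $1$. Regression on the first feature alone has risk tending to $1-2/\pi$.

## 5 Generalization of Multi-Split HPO

### 5.1 Excess Error Analysis

Given a tuned hyperparameter $\hat\lambda$, let $g_u(x)$ be $x^\top\theta_u(\hat\lambda)$ clipped to $[-1,1]$. The output is $\hat g=U^{-1}\sum_ug_u$. We write $\mathcal R(g)=\mathbb E(g(x)-y)^2$.

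A *fixed rule* specifies a loss $\ell_i=\ell(\cdot,y_i)$ and penalties satisfying Assumption 2, before the data are seen. Ties are broken using only the training sample. Its value $f(\lambda)$ in (1) is its expected risk after training on $k$ samples.

**Theorem 7.** Let Assumptions 1–2 hold, let $\log n\le k<n$, and put $h=\log(ed/k)$. For every $U\ge1$, every $\rho\ge2$, and every measurable data-dependent $\hat\lambda$,

$$\mathbb E\big[\mathcal R(\hat g)-\hat f(\hat\lambda)\big]_+\le\Delta:=C\left(\rho\sqrt{\frac{kh}n}+\frac h{U\log\rho}\right).\tag{6}$$

Consequently, if $\Lambda$ is any family of fixed rules and $\hat f(\hat\lambda)\le\inf_\Lambda\hat f+\varepsilon_{\rm opt}$, then

$$\mathbb E\,\mathcal R(\hat g)\le\inf_{\lambda\in\Lambda}f(\lambda)+\mathbb E\,\varepsilon_{\rm opt}+\Delta.\tag{7}$$

**Remark.** The leading constant in (7) is one. Choosing $\rho=(n/(kh))^{1/4}$ shows that $\Delta\to0$ whenever

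$$kh=o(n)\qquad\text{and}\qquad U\gg\frac{h}{\log(n/(kh))}.\tag{8}$$

Thus $d$ may be exponential in a power of $n$. If $d$ is polynomial in $n$ and $k\le n^{1-c}$, any sequence $U\to\infty$ suffices. Theorem 6 shows that a term of order $1/U$ in (6) is unavoidable when $\xi>1$.

### 5.2 Lower Bounds

**Theorem 8.** For parts 1 and 2, suppose that $k\log(d/n)/n\to\infty$.

1. Suppose also that $\limsup k/n<1$. For the distributions in Proposition 5, one data-dependent choice of per-parameter weight decay makes the validation loss tend to $0$ and the risk tend to $1$. This holds in probability, uniformly over all $\binom nk$ splits.
2. Suppose also that $k\to\infty$. For every learning method using $n$ samples, there are distributions with $\Sigma=I$ and $y\in\{\pm1\}$ on which its expected risk is at least $1-o(1)$. On the same distributions, a fixed choice of per-parameter weight decay has $f(\lambda)\le1-2/\pi+o(1)$.
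3. Let $n$ be large and $\log^3n\le k<n$. For every learning method $\tilde g$, there are a distribution satisfying Assumption 1 and a fixed rule $\lambda$ with
$$\mathbb E\,\mathcal R(\tilde g)\ge f(\lambda)+c\sqrt{\frac{k}{n\log^3n}}.$$

### 5.3 Conclusion of the Analysis

*Table 2. Worst-case behavior. The middle rows assume the setting of Theorem 6.*

| Regime | Outcome |
|---|---|
| $k\log(d/n)\gg n$, any $U$ | Every split can be fooled, and no method matches the oracle |
| Fixed $U<\xi$ | Every split can be fooled |
| Fixed $U>\xi$ | Exactly $\lfloor\xi\rfloor$ splits can be fooled |
| Condition (8) | Every $o(1)$-minimizer of $\hat f$ matches the oracle asymptotically |

The first row includes any fixed training fraction when $d/n\to\infty$. Protection in very high dimension therefore requires both small training sets and enough of them.

## 6 Related Work

**Generalization of gradient-based HPO.** Stability analyses [4, 6, 7] apply to general smooth models, but their bounds depend on the outer trajectory. Lecué and Mitchell [8] and Feng and Simon [5] prove oracle inequalities for the average of the split models, the type of output used here. Their remainders depend on the complexity of the candidate family. Homrighausen and McDonald [9] allow $d\gg n$ when tuning a single Lasso parameter. Pseudo-dimension bounds [10, 11] count independent problem instances. Applied to splits of one sample, they control the Monte Carlo error relative to complete cross-validation, which can itself be fooled (Theorem 8).

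**The benefit of multiple splits.** Blum, Kalai and Langford [12] show that cross-validation improves on hold-out estimation. Nachum, Urbanke and Weinberger [13] exhibit learners for which the improvement in mean squared error is only a constant factor. Nagler et al. [14] compute the effect of resampling on the limiting covariance of finitely many configurations. Shao [15] and Yang [16] introduced and developed the use of small training fractions for consistent model identification. To our knowledge, the exponential dependence on $U$ and the law (2) are new.

**Proof techniques.** Our fooling constructions refine the familiar bias from screening features outside the cross-validation loop [17]. Lemma 2 uses maximal-volume selection [18] and a Gaussian singular-value estimate of Chen and Dongarra, as stated in [19]. Lemma 3 adapts Maurey's sampling argument in the form of Oliveira's transfer principle [20]. The lower bounds in Theorem 8 follow the ideas of risk inflation [21] and minimax estimation over $\ell_1$ balls [22].

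## 7 Conclusion

For separable convex regularization of Gaussian linear models, we determined how many splits one hyperparameter can fool. The dimension needed to defeat all $U$ splits grows exponentially in $U$. As a result, the EHG objective can be minimized fully over far more hyperparameters than samples without losing its oracle guarantee.

**Limitations and future work.** The analysis assumes Gaussian features, bounded labels and exact inner minimizers. It excludes the logistic loss, which has no finite minimizer. The guarantee concerns the ensemble of split models and does not cover refitting on the full sample. We do not bound the outer optimization error or claim that gradient descent finds the fooling hyperparameters. Integer $\xi$, the boundary $k\log(d/n)\asymp n$, and the logarithmic gap between Theorems 7 and 8 remain open.

## Appendix A. Proofs of the Results in Section 3

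### A.1 Proof of Lemma 1

The loss term in (3) is finite everywhere, so the subdifferential sum rule applies. There is $a_u$ supported on $T_u$ such that

$$-a_{u,i}\in\partial\ell_i(x_i^\top\theta_u)\quad(i\in T_u),\qquad z_{u,j}:=\langle a_u,X_j\rangle\in\partial\omega_j(\theta_{u,j}).$$

If $a_u=0$, each $\theta_{u,j}$ minimizes $\omega_j$, so $\theta_u=0$. We may therefore define $\alpha_u=a_u/\|a_u\|_1$ for $u\in I$.

Let $t_i\in[-1,1]$ minimize $\ell_i$. Monotonicity of subdifferentials gives $a_{u,i}x_i^\top\theta_u\le a_{u,i}t_i\le|a_{u,i}|$ and $z_{u,j}\theta_{u,j}\ge0$. Hence

$$\sum_j|\theta_{u,j}|\,|\langle\alpha_u,X_j\rangle|=\alpha_u^\top X\theta_u\le1.\tag{9}$$

Choose $w\in I$ minimizing $\|a_w\|_1$, and fix $u\in I$. If $|\langle\alpha_u,X_j\rangle|>|\langle\alpha_w,X_j\rangle|$, then $|z_{u,j}|>|z_{w,j}|$. Evenness gives $|z_{u,j}|\in\partial\omega_j(|\theta_{u,j}|)$, and likewise for $w$. Monotonicity then implies $|\theta_{w,j}|\le|\theta_{u,j}|$. Thus, for every $j$,

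$$|\theta_{w,j}|\,|\langle\alpha_u,X_j\rangle|\le|\theta_{w,j}|\,|\langle\alpha_w,X_j\rangle|+|\theta_{u,j}|\,|\langle\alpha_u,X_j\rangle|.$$

Sum over $j$ and apply (9). ∎

### A.2 Proof of Lemma 2

Put $q=(1-5\eta)s$. Condition (5) implies $1\le k\le\eta s$.

We use the following consequence of [19, Proposition A.3]. If $G_0$ is a $p\times m$ standard Gaussian matrix with $2\le p\le m$, then

$$\mathbb P(\sigma_{\min}(G_0)\le\tau)\le\Big(\frac{e\sqrt m\,\tau}{m-p+1}\Big)^{m-p+1}.\tag{10}$$

**Step 1: one training set.** Let $\Gamma$ be an $s\times s$ positive definite matrix whose inverse has unit diagonal. Let $Z$ have between $1$ and $k$ independent $N(0,\Gamma)$ rows. Let $V\subset\mathbb R^s$ be a fixed subspace of dimension at most $k$, and define

$$Y=\inf\{\|Z^\top\alpha+v\|_1/s:\ \|\alpha\|_2=1,\ v\in V\}.$$

We claim that

$$\mathbb E\max\{1,1/Y\}^q\le A^q.\tag{11}$$

If $Y<t$, some vector $Z^\top\alpha+v$ has all entries at most $t/\eta$ in absolute value on a set $L$ of at least $(1-\eta)s$ coordinates. Its Euclidean norm on $L$ is at most $t\sqrt s/\eta$.

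Fix $L$. The diagonal entries of $\Gamma_L^{-1}$ are reciprocals of conditional variances, so they are at most $1$. Hence $\operatorname{tr}\Gamma_L^{-1}\le s$, and at most $\eta s$ eigenvalues of $\Gamma_L$ are below $\eta$. Intersect the span of the other eigenvectors with the orthogonal complement of the restriction of $V$ to $L$. The resulting subspace has dimension $m\ge(1-3\eta)s$. Let the columns of $O$ be an orthonormal basis of it, and let $Z_L$ consist of the columns of $Z$ in $L$.

Then $Z_LO=G_0S^{1/2}$, where $G_0$ is standard Gaussian and $S=O^\top\Gamma_LO\succeq\eta I$. Projecting onto this subspace removes $v$, so the event for this $L$ implies

$$\sigma_{\min}(G_0)\le t\sqrt s\,\eta^{-3/2}.$$

Append independent rows until $G_0$ has $p=\lfloor\eta s\rfloor+1$ rows. This can only decrease $\sigma_{\min}$. We have $2\le p\le m$ and $m-p+1\ge q':=(1-4\eta)s\ge4s/5$. Applying (10) and summing over at most $2^s\le3^{q'}$ sets $L$ gives

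$$\mathbb P(Y<t)\le(A_0t)^{q'},\qquad A_0=12\eta^{-3/2}.$$

The bound is trivial when $A_0t\ge1$. Integrating this tail gives

$$\mathbb E\max\{1,1/Y\}^q\le A_0^q\,\frac{q'}{q'-q}\le A_0^q/\eta\le A^q,$$

which is (11).

**Step 2: a uniform event.** Fix $J\subset[d]$ with $|J|=s$ and $\Sigma_J$ nonsingular. Let $G$ have columns $X_j/\sigma_j(J\setminus\{j\})$, $j\in J$. Its rows are independent Gaussians whose inverse covariance has unit diagonal.

Fix also an ordered list of $b$ distinct splits. Call a point of $T_u$ *new* if it belongs to no earlier training set in the list. Define

$$Y_u=\inf\{\|G^\top\alpha\|_1/s:\ \operatorname{supp}\alpha\subset T_u,\ \|\alpha_{\rm new}\|_2=1\},$$

with $Y_u=\infty$ if there are no new points. Conditional on the rows of earlier training sets, Step 1 applies with $V$ spanned by the old rows in $T_u$. Successive conditioning gives

$$\mathbb E\prod_u\max\{1,1/Y_u\}^q\le A^{bq}.$$

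There are at most $(ed/s)^sU^b$ choices of $J$ and the list, and $U\le e^s\le4^q$. By Markov's inequality, with probability at least $1-e^{-s}$, all these choices satisfy

$$\prod_u\max\{1,1/Y_u\}<(4A)^b\,(e^2d/s)^{s/q}.\tag{12}$$

We work on this event. Fix $I$ and $(\alpha_u)_{u\in I}$ as in the lemma.

**Step 3: ordering the splits.** For an ordering of $I$, put $B_u=\rho\sqrt k\,\|(\alpha_u)_{\rm new}\|_2$. We show that some ordering satisfies

$$\prod_{u\in I}\max\{1,B_u\}\ge(\eta\rho/4)^{(1-\eta)b}.\tag{13}$$

For each $u$, choose $\nu$ such that $\alpha_u$ has $\ell_1$ mass at least $2^{-\nu}$ on $T_{u,\nu}$. Order $I$ uniformly at random. Each point of $T_{u,\nu}$ is new with probability at least $1/\nu$. The fraction of this mass that is new lies in $[0,1]$ and has mean at least $1/\nu$. It is therefore at least $\eta/\nu$ with probability at least $(1-\eta)/\nu$.

On that event, Cauchy–Schwarz and the spread condition give

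$$B_u\ge\rho\sqrt k\,\frac{(\eta/\nu)2^{-\nu}}{\sqrt k\,\rho^{-(\nu-1)}}\ge(\eta\rho/4)^\nu.$$

Hence $\mathbb E\log\max\{1,B_u\}\ge(1-\eta)\log(\eta\rho/4)$. Summing over $u$ proves (13).

**Step 4: choosing $J$.** Put

$$c_j=\frac{\rho\sqrt k}{b}\sum_{u\in I}|\langle\alpha_u,X_j\rangle|.$$

For $\delta>0$, choose $J$ maximizing

$$\sqrt{\det\Sigma_J}\Big/\prod_{j\in J}(c_j+\delta)\qquad\text{over }|J|\le s.$$

The empty set has value $1$, so $\Sigma_J$ is nonsingular. Adding a feature $j$ multiplies this ratio by $\sigma_j(J)/(c_j+\delta)$.

Suppose that $|J|=s$. Maximality under deletion gives $\sigma_j(J\setminus\{j\})\ge c_j$ for all $j\in J$. With $G$ as in Step 2, the numbers $m_u=\rho\sqrt k\,\|G^\top\alpha_u\|_1/s$ therefore satisfy $\sum_um_u\le b$.

Use the ordering from Step 3. Whenever $B_u>0$, we have $Y_u\le m_u/B_u$. Since $\prod_u\max\{1,m_u\}\le e^b$,

$$\prod_u\max\{1,1/Y_u\}\ge\prod_u\frac{\max\{1,B_u\}}{\max\{1,m_u\}}\ge e^{-b}(\eta\rho/4)^{(1-\eta)b}=(4A)^b(\rho/\rho_0)^{(1-\eta)b}.$$

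By (5) and $(1-\eta)(1-5\eta)\ge1-6\eta$, this contradicts (12).

Thus $|J|<s$, and maximality under addition gives $\sigma_j(J)\le c_j+\delta$ for every $j$. There are finitely many sets $J$, so one of them works along a sequence $\delta\downarrow0$. ∎

### A.3 Proof of Lemma 3

For a function $\varphi(x,y)$, let $D_u(\varphi)$ be the validation average of $\varphi^2$ minus $\mathbb E\varphi^2$. Norms of functions below are $L^2$ norms.

Fix at most $2s$ features. Form a vector from an orthonormal basis of their span, followed by $y$. Every unit linear functional of this vector has sub-Gaussian norm at most an absolute constant. Bernstein's inequality on a $1/4$-net shows that its validation second-moment matrix has operator-norm error greater than $\delta$ with probability at most

$$2\cdot9^{2s+1}\exp\big(-c(n-k)\min\{\delta^2,\delta\}\big).$$

Condition (5) gives $n-k\ge n/2$. Take a union bound over at most $(ed/s)^{2s}$ maximal supports and $U\le e^s$ splits. With $\delta=C\sqrt{s\log(ed/s)/n}$, we obtain, with probability at least $1-e^{-s}$,

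$$|D_u(\varphi-ty)|\le\delta(\|\varphi\|^2+t^2)\tag{14}$$

for all $u$, all real $t$, and all linear $\varphi$ using at most $2s$ features.

Now let $\varphi=x^\top\theta$ and $W=\sum_j|\theta_j|\sigma_j(J)\le2\sqrt s$. Write

$$\varphi=\varphi_J+\sum_j\theta_j\sigma_j(J)\zeta_j.$$

Here $\varphi_J$ is the projection onto the features in $J$, and $\zeta_j$ is the normalized residual of feature $j$. Terms with $\sigma_j(J)=0$ are omitted. If $W=0$, (14) applies directly.

Otherwise, draw independent $\psi_1,\dots,\psi_s$, each equal to $W\operatorname{sign}(\theta_j)\zeta_j$ with probability $|\theta_j|\sigma_j(J)/W$. The function $\tilde\varphi=\varphi_J+s^{-1}\sum_l\psi_l$ has mean $\varphi$ and uses at most $2s$ features. Since $D_u$ is a quadratic form,

$$\mathbb E_\psi D_u(\tilde\varphi-y)=D_u(\varphi-y)+\frac1{2s}\mathbb E_\psi D_u(\psi_1-\psi_2).$$

Also $\mathbb E_\psi\|\tilde\varphi\|^2\le\|\varphi\|^2+4$ and $\mathbb E_\psi\|\psi_1-\psi_2\|^2\le8s$. Applying (14) to both expectations yields

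$$|D_u(\varphi-y)|\le\delta(\|\varphi\|^2+9)\le\delta(2\mathcal R(\theta)+11).\qquad\blacksquare$$

### A.4 Proof of Theorem 4

Work on the events of Lemmas 2 and 3. Suppose that $\lambda$ fools a set $I$ of $b$ spread splits. The corresponding minimizers are nonzero, because Lemma 3 covers $\theta=0$. Take $w$ and $(\alpha_u)$ from Lemma 1, and then $J$ from Lemma 2. We obtain

$$\sum_j|\theta_{w,j}|\sigma_j(J)\le\frac{\rho\sqrt k}b\sum_{u\in I}\sum_j|\theta_{w,j}|\,|\langle\alpha_u,X_j\rangle|\le2\rho\sqrt k\le2\sqrt s.$$

Lemma 3 then contradicts the choice of $\theta_w$. ∎

## Appendix B. Proofs of the Results in Section 4

### B.1 Proof of Proposition 5

Here $o(1)$ denotes a quantity whose Euclidean or operator norm tends to zero in probability, uniformly in $u$. Let $\mathbf y$ be the label vector, and put

$$t=\sqrt{k/n},\qquad v_0=\mathbf y/\sqrt n,\qquad v_u=\mathbf y\mathbf 1_{T_u}/\sqrt k,\qquad \chi=\sum_{u\ne w}|T_u\cap T_w|/k.$$

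Since $\mathbb E\chi\le U^2k/n$, we have $\chi=o(1)$. Moreover, $\langle v_0,v_u\rangle=t$ and $\langle v_u,v_w\rangle=|T_u\cap T_w|/k$. The Gram matrix of $v_0,\dots,v_r$ is therefore within $Ut+\chi=o(1)$ of the identity.

Condition on the labels and splits, and assume that its eigenvalues lie in $[1/2,2]$. Let $P$ project onto the span of these vectors, and let $Q=I-P$.

**Selecting features.** Put $\delta=\kappa^{-1/2}$. Let $S$ consist of the features $j\ge2$ satisfying

$$|\langle X_j,v_0\rangle-1|\le\delta,\qquad |\langle X_j,v_u\rangle-t|\le\delta t\quad(1\le u\le r).\tag{15}$$

This box has volume $(2\delta)^{r+1}t^r$. For large $n$, its points have squared norm at most $8$, so the Gaussian density on it is at least $e^{-8}(4\pi)^{-(r+1)/2}$. Thus $N=|S|$ is binomial with

$$\mathbb EN/n\ge\tfrac12e^{-8}(\kappa/\pi)^{(r+1)/2}\to\infty.$$

Hence $N/n\to\infty$ in probability.

For $j\in S$, (15) gives $\|PX_j-v_0\|_2\le2\delta$. The components $QX_j$ are independent of the selection. With $\iota=N^{-1/2}(1,\dots,1)^\top$, we can write

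$$F:=X_S/\sqrt N=v_0\iota^\top+D+QG/\sqrt N,$$

where $\|D\|\le2\delta$ and $G$ is an $n\times N$ standard Gaussian matrix. Since $N/n\to\infty$, we have $GG^\top/N=I+o(1)$ and $G\iota/\sqrt N=o(1)$. Together with (15), this gives

$$FF^\top=v_0v_0^\top+Q+o(1),\qquad F\iota=v_0+o(1),\qquad F^\top v_u/t=\iota+o(1)\quad(1\le u\le r).\tag{16}$$

For $\theta$ supported on $S$, put $\phi=\sqrt{N/n}\,\theta_S$. Then $X\theta-\mathbf y=\sqrt n(F\phi-v_0)$. Let $\phi_u$ correspond to the minimum-norm interpolant on $T_u$.

**The splits $u\le r$.** Let the columns of $O$ be an orthonormal basis of the vectors supported on $T_u$ and orthogonal to $v_u$. Then $O^\top v_0=0$, and interpolation means

$$M\phi=(1,0,\dots,0)^\top,\qquad M=\begin{pmatrix}v_u^\top F/t\\O^\top F\end{pmatrix}.$$

A unit vector $\alpha$ in the range of $O$ satisfies $\|P\alpha\|_2^2\le2\sum_{w=0}^r\langle\alpha,v_w\rangle^2\le2\chi$. Hence (16) gives $MM^\top=I+o(1)$. It follows that

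$$\phi_u=M^\top(MM^\top)^{-1}(1,0,\dots,0)^\top=\iota+o(1).$$

Therefore $F\phi_u=v_0+o(1)$, and the validation loss tends to $0$.

**The splits $u>r$.** A unit vector $\alpha$ supported on $T_u$ satisfies $\|P\alpha\|_2^2\le2(t^2+\chi)$. By (16), the $T_u$ block of $FF^\top$ is $I+o(1)$. The restriction of $v_0$ to $T_u$ has norm $t$, so $\|\phi_u\|_2=(1+o(1))t=o(1)$. Therefore $F\phi_u=o(1)$, and the validation loss tends to $1$.

In both cases, $\|\theta_u\|_2^2=(n/N)\|\phi_u\|_2^2=o(1)$ and $\mathcal R(\theta_u)=1+\|\theta_u\|_2^2$. Finally, set $\lambda_j=\tau$ on $S$ and $\lambda_j=\infty$ elsewhere. As $\tau\downarrow0$, the ridge solutions converge to these interpolants. A sufficiently small data-dependent $\tau$ completes the proof. ∎

### B.2 Proof of Theorem 6

Let $b=\lfloor\xi\rfloor+1$. Choose $\eta\in(0,1/20]$ so small that

$$(1-6\eta)\,b\,(1/2-\eta)>\xi/2+2\eta.$$

Set $\rho=(n/k)^{1/2-\eta}$ and $s=\lceil\rho^2k\rceil$. Then $s\to\infty$, and

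$$s/n\le2(k/n)^{2\eta},\qquad \log(d/s)=(\xi/2+2\eta+o(1))\log(n/k).$$

So (5) holds for large $n$, and $\varepsilon_s\to0$. By (4), all splits are $\rho$-spread with probability tending to one. Theorem 4 proves part 1.

Since $r<\xi$, Proposition 5 applies. It proves part 2 and the upper bound in part 3.

For the lower bound in part 3, every $\theta$ has $\mathcal R(\theta)\ge1$. A split that is not $\varepsilon$-fooled therefore has validation loss at least $1-2\varepsilon$. By part 1, $\inf_\lambda\hat f\ge(1-r/U)(1-2\varepsilon)$ with probability tending to one. Let $\varepsilon\downarrow0$. ∎

## Appendix C. Analysis of Excess Error

### C.1 Proof of Theorem 7

Fix $\eta=1/20$, so that $\rho_0$ is an absolute constant, and put $\gamma=\rho\sqrt{kh/n}$. Clipped predictors have risk at most $4$, so we may assume $\gamma\le1/(2\rho_0)$. Set

$$\rho'=\rho\rho_0,\qquad s=\lceil\rho'^2k\rceil,\qquad b=\lceil3h/\log\rho\rceil,\qquad U'=\min\{U,\lceil h/\gamma\rceil\}.$$

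Then $sh\le2\rho_0^2\gamma^2n\le n$ and $\log(e^2d/s)\le2h$. Also $U'\le n$, so $\log U'\le k\le s$. Thus (5) holds with $\rho',U'$ in place of $\rho,U$, and $\varepsilon_s\le C\gamma$.

Let $E_u=\mathcal R(g_u)-\hat{\mathcal R}_u(\theta_u(\hat\lambda))$. Clipping gives $\mathcal R(g_u)\le\min\{4,\mathcal R(\theta_u)\}$. Hence $E_u\le4$ always, and $E_u\le5\varepsilon_s$ when split $u$ is not $\varepsilon_s$-fooled.

Fix any set $I$ of $U'$ split indices. Apply Theorem 4 and (4) to this subcollection. The theorem is uniform in $\lambda$, so $\hat\lambda$ may also depend on the other splits. We obtain

$$\mathbb E\Big[\frac1{U'}\sum_{u\in I}E_u\Big]_+\le5\varepsilon_s+4\Big(\frac{b-1}{U'}+\frac{2U'k\rho'^2}n+2e^{-s}\Big)\le C\Big(\gamma+\frac h{U\log\rho}\Big).$$

The average over all $U$ splits is the average of these subcollection averages. Convexity of the positive part and of $\mathcal R$ proves (6).

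For a fixed rule, independence of training and validation samples gives $\mathbb E\hat f(\lambda)=f(\lambda)$. Combining this with (6) proves (7). ∎

### C.2 Proof of Theorem 8

**Part 1.** Keep $t$ and $v_0$ from Appendix B.1, and put $z=\sqrt{\log(d/n)}$. Then $z\to\infty$ and $zt\to\infty$. Select the features $j\ge2$ with $\langle X_j,v_0\rangle\in[z,z+1]$. Each is selected with probability at least $e^{-(z+1)^2/2}/\sqrt{2\pi}$, so their number $N$ satisfies $N/n\to\infty$ in probability. As in Appendix B.1, with probability tending to one,

$$F=X_S/\sqrt N=zv_0\iota^\top+E,\qquad\|E\|\le3.$$

Set $\lambda_j=N$ on the selected features and $\lambda_j=\infty$ elsewhere. For any training set $T$, the vector $\phi=\sqrt{N/n}\,\theta_S$ minimizes

$$\|(F\phi-v_0)_T\|_2^2+\|\phi\|_2^2.$$

Comparison with $\iota/z$ shows that both norms are at most $4/z$. Write $F\phi-v_0=av_0+E\phi$, where $\|E\phi\|_2\le12/z$. Restricting to $T$ gives $|a|t\le16/z$. Therefore

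$$\|F\phi-v_0\|_2\le\frac{16}{zt}+\frac{12}z\to0.$$

Since $n/(n-k)$ is bounded, the validation loss tends to $0$ uniformly in $T$. Also $\mathcal R(\theta)=1+(n/N)\|\phi\|_2^2\to1$.

**Part 2.** Put $\kappa=k\log(d/n)/n$, $s=\lceil k/\sqrt\kappa\rceil$ and $B=\lfloor d/s\rfloor$. Then $s/k\to0$ and $s\log B/n\to\infty$. Take $s$ disjoint blocks of $B$ coordinates. Draw $\beta$ by placing $s^{-1/2}$ at one uniform coordinate in each block, and let $y_\beta=\operatorname{sign}(\beta^\top x)$.

Fix $\gamma\in(0,1/2)$. For each $\beta$, the fraction of $\beta'$ with $\langle\beta,\beta'\rangle>\gamma^2/2$ is at most $p=2^sB^{-\gamma^2s/2}$. We have $2^np\to0$. Also

$$\mathbb E\,y_\beta y_{\beta'}=\tfrac2\pi\arcsin\langle\beta,\beta'\rangle\le\langle\beta,\beta'\rangle.$$

Given $g:\mathbb R^d\to[-1,1]$, suppose that a fraction $a>0$ of the vectors $\beta$ satisfy $\mathbb E\,gy_\beta\ge\gamma$. The average $\bar y$ of their label functions satisfies

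$$\gamma^2\le\|\bar y\|^2\le\gamma^2/2+p/a.$$

Thus $a\le2p/\gamma^2$.

We may clip a method's output, since this lowers its risk. Given $X$ and its random seed, the method has at most $2^n$ possible outputs, one for each label vector. Since $\beta$ is independent of $X$, the output has correlation at least $\gamma$ with $y_\beta$ with probability at most $2^{n+1}p/\gamma^2\to0$. Otherwise its risk is at least $1-2\gamma$. As $\gamma$ is arbitrary, some $\beta$ gives expected risk at least $1-o(1)$.

For the oracle, set $\lambda_j=\tau k$ on the support of $\beta$ and $\infty$ elsewhere. On this support, the training covariance is $I+o(1)$. The training mean of $yx$ differs from $\sqrt{2/\pi}\,\beta$ by at most $s/k$ in mean square. Hence

$$\theta=\sqrt{2/\pi}\,\beta/(1+\tau)+o(1)$$

in probability. Comparison with the zero predictor gives $\|\theta\|_2^2\le1/\tau$. Since

$$\mathcal R(\theta)=1-2/\pi+\|\theta-\sqrt{2/\pi}\,\beta\|_2^2,$$

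bounded convergence gives $f(\lambda)\le1-2/\pi+\tau^2+o(1)$. Let $\tau\downarrow0$ sufficiently slowly.

**Part 3.** Let $K$ be a large absolute constant, and put

$$\sigma^2=\frac1{100\log n},\qquad a^2=\frac{K\log n}{\sigma^2k},\qquad s=\Big\lceil\frac{K\sigma\sqrt n}a\Big\rceil,\qquad \varepsilon=\frac{\sigma^2}{a^2s}.$$

For large $n$, we have $a\le1$, $2s\le d$, $\varepsilon\le\sigma^2$ and $n\varepsilon\le s/K^2$. Moreover, $\varepsilon\asymp\sqrt{k/(n\log^3n)}\ge n^{-1/2}$.

Let feature $j$ be $x^{(j)}=az_0+z_j$, with independent standard Gaussians $z_0,\dots,z_d$. Group the first $2s$ features into pairs. For a set $S$ containing one feature from each pair, define

$$m_S(x)=\frac\sigma{as}\sum_{j\in S}x^{(j)}\sim N(0,\sigma^2+\varepsilon).$$

Let $\mu_S$ be $m_S$ clipped to $[-1/2,1/2]$, and let $y\in\{\pm1\}$ have conditional mean $\mu_S$. Gaussian tails give $\mathbb P(|m_S|>1/2)\le2n^{-6}$ and $\|m_S-\mu_S\|\le1/n$.

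The Varshamov–Gilbert bound supplies at least $2^{s/8}$ sets, any two differing in at least $s/8$ pairs. For these sets,

$$\varepsilon/4\le\|m_S-m_{S'}\|^2\le2\varepsilon.$$

The Kullback–Leibler divergence between their $n$-sample laws is at most $\frac43n\|\mu_S-\mu_{S'}\|^2\le3s/K^2$. Fano's inequality [23, Chapter 2] states that, among $M$ hypotheses with pairwise divergences at most $D$, every test has average error probability at least $1-(D+\log2)/\log M$. For large $K$ it follows that some $S$ satisfies

$$\mathbb E\,\mathcal R(\tilde g)-\mathcal R(\mu_S)=\mathbb E\|\tilde g-\mu_S\|^2\ge c\varepsilon.\tag{17}$$

Define a fixed rule using the hinge loss. For $j\in S$, let $\omega_j(t)=|t|$ when $|t|\le\sigma/(as)$ and $\omega_j(t)=\infty$ otherwise. Remove the other features. The predictor $m_S$ is a corner of this box. It is the unique inner minimizer whenever

$$\max_{i\in T}|m_S(x_i)|<1\qquad\text{and}\qquad\sum_{i\in T}y_ix_i^{(j)}>1\quad\text{for all }j\in S.$$

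Indeed, under these conditions the convex objective strictly increases in every feasible direction from that corner.

Gaussian integration by parts gives

$$\mathbb E\,yx^{(j)}=\operatorname{Cov}(m_S,x^{(j)})\,\mathbb P(|m_S|<1/2)\ge\sigma a/2.$$

The variables $yx^{(j)}$ have bounded sub-Gaussian norm. The two conditions therefore fail with probability at most $2n^{-5}+se^{-cK\log n}\le1/n$. Every predictor in the box has risk at most $4$. Thus $f(\lambda)\le\mathcal R(\mu_S)+O(1/n)$. Combining this with (17) proves part 3. ∎
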